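# A sharp threshold for dimension-free linear convergence in the Brøndsted–Rockafellar theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on $\mathbb{R}^n$ whose subgradients have $\ell_r$ norm at most 1, and suppose a point is known to minimize $f$ to within $\Delta$. We ask how fast a deterministic first-order method can approach an exact minimizer of some tilted function $f-\langle d,\cdot\rangle$ with $\|d\|_s\le\eta$. Every oracle call is counted, and no growth or smoothness condition is imposed. For $r<s$ we give a method whose iterates converge R-linearly to such a point, at a rate independent of $n$. For $r\ge s$ and small $\eta$ no such method exists. If $1<r=s<\infty$ and $\eta$ and $\epsilon/\Delta$ are small, then finding an $\epsilon$-subgradient of norm at most $\eta$ takes a number of calls of exact order $(\eta^{-1}\log(\Delta/\epsilon))^q$, where $q=\max\{2,r/(r-1)\}$. In the remaining cases there is no bound independent of $n$. When a single norm is used, a lower bound with $q=2$ holds in every infinite-dimensional Banach space.

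**Key words.** epsilon-subgradient – Brøndsted–Rockafellar theorem – linear convergence – oracle complexity – cutting plane method

## 1. Introduction

The subject of this paper is the cost of making an $\epsilon$-subgradient of a convex function nearly exact. Recall that $d\in\partial_\epsilon f(x)$ means that $f(z)\ge f(x)+\langle d,z-x\rangle-\epsilon$ for all $z$.

Robinson [16] proved R-linear convergence for a class of $\epsilon$-subgradient descent methods that includes the proximal bundle method. His theorem needs an inverse growth condition, and for the bundle method it counts only serious steps. Linear rates that count all oracle calls, and that do not depend on the dimension, have since been obtained under further hypotheses, such as sharp growth [8] or piecewise smoothness with quadratic growth [12, 18]. Some hypothesis is unavoidable, because even strong convexity does not permit such a rate [14].

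The main tool of [16] suggests a different question. By the Brøndsted–Rockafellar theorem [4], if $d\in\partial_\epsilon f(x)$ and $\eta>0$, then there is an exact subgradient within $\eta$ of $d$ at a point within $\epsilon/\eta$ of $x$. Thus an approximate minimizer of $f$ is close to an exact minimizer of a slightly tilted function. Suppose we accept a tilt of fixed size $\eta$, as one accepts a perturbation of the data in backward error analysis. Can we then have linear convergence with no growth condition at all?

**Definition 1.** *A point $x$ is an $(\eta,\epsilon)$-solution for $f$, in a given norm, if $\partial_\epsilon f(x)$ contains an element of norm at most $\eta$.*

Throughout the paper $f$ is finite, continuous and convex, and we assume that

$$f(0)-\inf f\le\Delta,\qquad \|g\|\le 1\ \text{ for every subgradient } g \text{ of } f. \tag{1}$$

The number $\Delta>0$ is known. Any other bound on the subgradients can be reduced to 1 by scaling. The first condition says that $0\in\partial_\Delta f(0)$, so we measure progress by

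$$K=\log(\Delta/\epsilon).$$

By [4], an $(\eta,\epsilon)$-solution lies within $\epsilon/\eta$ of a point having a subgradient of norm at most $2\eta$. Conversely, under (1) a subgradient at a point within $\delta$ of $x$ belongs to $\partial_{2\delta}f(x)$. In each statement distance is measured in the corresponding dual norm. For fixed tilt size, linear convergence therefore corresponds to a bound of order $K$ on the number of calls.

An oracle call at $x$ returns $f(x)$ and one subgradient. We count only these calls, and we consider only deterministic methods. Let $N_{r,s}(\eta,K)$ be the least number of calls that suffices, in every dimension $n$, to find an $(\eta,\epsilon)$-solution in the $\ell_s$ norm for every $f$ on $\mathbb{R}^n$ satisfying (1) in the $\ell_r$ norm. For a Banach space $X$ we define $N_X(\eta,K)$ similarly, using the norm of $X^*$ for both purposes.

We show that, for small $\eta$, a dimension-free linear rate is possible exactly when $r<s$. For example, if $f$ satisfies (1) in the Euclidean norm and $0<\eta\le1$, one can converge with ratio $\exp(-\eta^2/360)$ per call to a point having a subgradient with all coordinates in $[-\eta,\eta]$. On the boundary $1<r=s<\infty$ we find the complexity up to constant factors, for small $\eta$ and large $K$. It is $(K/\eta)^q$, with $q=\max\{2,r/(r-1)\}$. This is the classical complexity [14] of minimizing $f$ over a ball to relative accuracy $\eta/K$.

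The closest earlier work concerns the Euclidean norm. Davis and Drusvyatskiy [7], adapting the recursive regularization of Allen-Zhu [1], find a point within $\delta$ of one having a subgradient of norm at most $\eta$. Their stated bound is polynomial in $1/\delta$. Kornowski and Shamir [11] reduce the power of $1/\delta$ for the weaker Goldstein notion of stationarity. For convex functions they also prove lower bounds of order $\eta^{-2}$ and $(\log(1/\delta))^{1/2}$, which unlike ours cover randomized methods. For the related problem of a smooth function with noisy gradients, Foster et al. [9] place the logarithmic factor between its first and third powers. These works do not decide whether a linear rate is possible, and they do not consider the two norms on which the answer depends.

There are two more sections. Section 2 gives a method for $r<s$ and another for a single norm, and bounds their cost. Section 3 proves the lower bounds and then states the full classification.

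## 2. Epsilon-subgradient refinement methods

Both methods of this section keep a point $x_j$ together with a vector $d_j\in\partial_{\epsilon_j}f(x_j)$. They reduce $\epsilon_j$ while keeping $d_j$ small.

The first method rests on the following lemma, which reduces the error while holding some coordinates of $d$ almost fixed. It uses the center of gravity method, which has this property [5, Theorem 2.1]. After $T$ calls for a convex function on a convex body in $\mathbb{R}^p$, the best value found exceeds the minimum by at most $(1-1/e)^{T/p}$ times the oscillation of the function on the body. The extraction of a certificate from such a run is in the spirit of [13].

**Lemma 1.** *Let $f$ on $\mathbb{R}^n$ satisfy (1) in the $\ell_r$ norm. Suppose that $\epsilon>0$, $d\in\partial_\epsilon f(x)$ and $\|d\|_r\le1$. Let $S$ be a set of $p$ coordinates, and let $a,\rho\in(0,1)$. With at most $\lceil 3p\log(6p/(a\rho))\rceil$ calls (one call if $p=0$), one can find $y$ and $d'$ such that $y-x$ is supported in $S$ and*

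$$\|y-x\|_\infty\le\epsilon/a,\quad d\in\partial_\epsilon f(y),\quad d'\in\partial_{\rho\epsilon}f(y),\quad \|d'\|_r\le1,\quad \sum_{i\in S}|d'_i-d_i|\le a .$$

*Proof.* If $p=0$, take $y=x$ and $d'\in\partial f(x)$. Otherwise let $V$ be the space of vectors supported in $S$, and put

$$h(v)=f(x+v)-\langle d,v\rangle+a\|v\|_\infty,\qquad Q=\{v\in V:\|v\|_\infty\le\epsilon/a\}.$$

Run the center of gravity method for $h$ on $Q$ with the stated number of calls. Its first query is $v=0$. Let $\bar v$ be the best point found, and set $y=x+\bar v$.

Let $\hat f$ be the maximum of the linearizations of $f$ obtained during the run and of the minorant $\ell(z)=f(x)-\epsilon+\langle d,z-x\rangle$. Define $\hat h$ from $\hat f$ as $h$ was defined from $f$. The oracle's answers are valid for $\hat h$ as well. The oscillation of $\hat h$ on $Q$ is at most $6p\epsilon/a$, and $1-1/e<e^{-1/3}$. Hence

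$$h(\bar v)=\hat h(\bar v)\le\min_Q\hat h+\rho\epsilon. \tag{2}$$

On $V\setminus Q$ we have $\hat h(v)\ge f(x)-\epsilon+a\|v\|_\infty>\hat h(0)$. So a minimizer $\hat v$ of $\hat h$ on $Q$ minimizes it on all of $V$.

The optimality condition provides $d'\in\partial\hat f(x+\hat v)$ such that the restriction of $d-d'$ to $S$ is a subgradient of $a\|\cdot\|_\infty$ on $V$ at $\hat v$. This gives the last assertion of the lemma. Also $\|d'\|_r\le1$, because $d'$ is a convex combination of slopes of $\hat f$.

The affine function $\ell'(z)=\hat f(x+\hat v)+\langle d',z-x-\hat v\rangle$ minorizes $f$, and the same optimality condition gives

$$\ell'(y)-\langle d,\bar v\rangle+a\|\bar v\|_\infty\ge\hat h(\hat v).$$

Together with (2) this yields $f(y)-\ell'(y)\le\rho\epsilon$, so $d'\in\partial_{\rho\epsilon}f(y)$. Finally, $h(\bar v)\le h(0)$ implies $f(y)-\ell(y)\le\epsilon$, so $d\in\partial_\epsilon f(y)$. □

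The lemma gives no control of $d'$ outside $S$. One could add each offending coordinate to $S$ and drive it to zero, but then nothing would limit the size of $S$. We instead hold the coordinate at a small *nonzero* value. It then permanently uses part of the bound $\|d\|_r\le1$, and this can happen only a limited number of times. The device of moving along a segment until a coordinate reaches a bound, and then freezing that coordinate, is familiar from discrepancy theory [3].

Let $1\le r<s\le\infty$ and $0<\eta\le1$. Reading $s/(s-r)$ as 1 when $s=\infty$, put

$$\alpha=\tfrac23\,\eta^{s/(s-r)},\qquad m=\lfloor(2/\alpha)^r\rfloor=\lfloor 3^r\eta^{-rs/(s-r)}\rfloor,\qquad a_j=\frac{\alpha}{4j^2},\qquad\rho_j=\frac{a_j}{m}. \tag{3}$$

The *pinning method* starts from $x_1=0$, $d_1=0$, $\epsilon_1=\Delta$ and $S_1=\emptyset$. At stage $j$ it applies Lemma 1 to $x_j,d_j,\epsilon_j,S_j,a_j,\rho_j$, obtains $y$ and $d'$, and sets $x_{j+1}=y$. It then takes one of two steps.

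- *Refining step.* If $|d'_i|<\alpha$ for all $i\notin S_j$, set $d_{j+1}=d'$, $\epsilon_{j+1}=\rho_j\epsilon_j$ and $S_{j+1}=S_j$.
- *Pinning step.* Otherwise let $d_{j+1}$ be the first point on the segment from $d_j$ to $d'$ at which some coordinate outside $S_j$ has absolute value $\alpha$. Add all such coordinates to $S_j$ to form $S_{j+1}$, and set $\epsilon_{j+1}=\epsilon_j$.

**Theorem 1.** *Let $1\le r<s\le\infty$ and $0<\eta\le1$, and let $f$ on $\mathbb{R}^n$ satisfy (1) in the $\ell_r$ norm. Then the pinning method produces $d_j\in\partial_{\epsilon_j}f(x_j)$ with $\|d_j\|_s\le\eta$. The points $x_j$ converge to a point $x_*$ that has at most $m$ nonzero coordinates and minimizes $f-\langle d_*,\cdot\rangle$ for some $d_*$ with $\|d_*\|_s\le\eta$. If $j$ is the stage in progress after $N$ oracle calls, then with $B=8m\log(4m)$,*

$$\epsilon_j\le\Delta\, e^{B-N/(20m)},\qquad \|x_j-x_*\|_\infty\le520\,m\Delta\, e^{B-N/(40m)}. \tag{4}$$

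*Proof.* By Lemma 1, both $d_j$ and $d'$ belong to the convex set $\partial_{\epsilon_j}f(x_{j+1})$. Induction therefore shows that $d_j\in\partial_{\epsilon_j}f(x_j)$, that $\|d_j\|_r\le1$, and that $x_j$ is supported in $S_j$.

The coordinates of $d_j$ outside $S_j$ have absolute value less than $\alpha$. A coordinate has absolute value $\alpha$ when it is pinned, and afterwards it changes by at most $\sum_j a_j<\alpha/2$ in total. This has two consequences. First, $\|d_j\|_\infty\le3\alpha/2$, so that

$$\|d_j\|_s\le\|d_j\|_r^{r/s}\,\|d_j\|_\infty^{1-r/s}\le\eta .$$

Second, $|S_j|(\alpha/2)^r\le1$. Thus $|S_j|\le m$, and the whole run contains at most $m$ pinning steps.

Put $L_j=\log(1/\rho_j)$ and $T_j=L_1+\dots+L_j$. Since $\rho_j\le1/6$, we have $L_j\ge1$ and $T_j\ge j$. Stage $j$ uses at most $\lceil3m\log(6/\rho_j^2)\rceil\le10mL_j$ calls, so $N\le10mT_j$. As the $L_j$ increase,

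$$\log(\Delta/\epsilon_j)\ge T_j-(m+1)L_j .$$

Using $1/\alpha\le m$ and $\log j\le\log(8m)+j/(8m)$, we find

$$(m+1)L_j\le2m\log(4m^2j^2)\le B+j/2\le B+T_j/2 .$$

Therefore $\epsilon_j\le\Delta e^{B-T_j/2}$, which gives the first bound in (4). Next,

$$\sum_{l\ge j}\|x_{l+1}-x_l\|_\infty\le\sum_{l\ge j}4ml^2\epsilon_l\le4m\Delta\, e^{B-T_j/4}\sum_{l\ge1}l^2e^{-l/4},$$

and the last sum is less than 130. So $\{x_j\}$ converges, and the second bound holds. Let $d_*$ be a cluster point of $\{d_j\}$. Passing to the limit in the $\epsilon_j$-subgradient inequality gives $d_*\in\partial f(x_*)$. □

The number $m$ tends to infinity as $s$ decreases to $r$ with $\eta<1$ fixed, so a single norm calls for a different method. Let $1<t\le2$ and $q=t/(t-1)$. A norm is *$t$-smooth* if its modulus of smoothness is $O(\tau^t)$. If the norm of $X^*$ is $t$-smooth, then $X$ is reflexive, and by [17] there is $L\ge1$ with

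$$\|d+g\|^t\le\|d\|^t+t\langle g,J(d)\rangle+L\|g\|^t\qquad(d,g\in X^*). \tag{5}$$

Here $J(d)\in X$ is the derivative of $\|\cdot\|^t/t$ at $d$.

**Theorem 2.** *Suppose that $X^*$ has an equivalent $t$-smooth norm, where $1<t\le2$. Then $N_X(\eta,K)\le C(K/\eta)^q$ for $0<\eta\le1$ and $K\ge1$. The constant $C$ depends only on $t$, $L$ and the constants of equivalence.*

*Proof.* Passing to the equivalent norm changes $\eta$ and the bound in (1) by constant factors, so we may assume (5). Put

$$A=K(2/\eta)^t,\qquad \omega=(2^{t+1}LA)^{1-q}.$$

Then $\omega\le\eta/8$ and $AL(2\omega)^t=\omega/2$. Start from $x_0=0$, $d_0=0$ and $\epsilon_0=\Delta$. While $\epsilon_j>\epsilon$, obtain a subgradient $g_j$ at the point $y_j=x_j-tA\epsilon_jJ(d_j)$, and set

$$x_{j+1}=(1-\omega)x_j+\omega y_j,\qquad d_{j+1}=(1-\omega)d_j+\omega g_j,$$

$$\epsilon_{j+1}=(1-\omega)\epsilon_j+\omega(1-\omega)\langle g_j-d_j,y_j-x_j\rangle .$$

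Average the inequalities expressing $d_j\in\partial_{\epsilon_j}f(x_j)$ and $g_j\in\partial f(y_j)$, with weights $1-\omega$ and $\omega$, and use the convexity of $f$. The result is $d_{j+1}\in\partial_{\epsilon_{j+1}}f(x_{j+1})$; this is the transportation formula of [6]. In particular, $\epsilon_{j+1}\ge0$.

Write $\zeta=\omega tA\langle g_j-d_j,J(d_j)\rangle$. Then $\epsilon_{j+1}=(1-\omega)(1-\zeta)\epsilon_j$. Since $\|g_j-d_j\|\le2$, (5) gives

$$A\|d_{j+1}\|^t\le A\|d_j\|^t+\zeta+\omega/2 .$$

As $(1-\zeta)e^\zeta\le1$, it follows by induction that

$$\epsilon_j\exp(A\|d_j\|^t)\le\Delta\, e^{-j\omega/2}. \tag{6}$$

So the method stops within $\lceil2K/\omega\rceil\le C(K/\eta)^q$ steps. Before the last step we have $\epsilon_j>\epsilon$, and (6) gives $A\|d_j\|^t\le K$, that is, $\|d_j\|\le\eta/2$. The last step changes $d_j$ by at most $2\omega$, so the final vector has norm at most $\eta$. □

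We now have a bound linear in $K$ when the tilt is measured in a weaker norm, and a bound of order $K^q$ for a single norm. The next section shows that this difference belongs to the problem and not to our methods.

## 3. Complexity analysis

The lower bounds use resisting oracles, as in [14]. We build $f$ while answering the queries, in such a way that later choices do not alter $f$ near earlier query points. The output of the method is treated as its last query, and is repeated if the method stops early. We use the standard description of the $\epsilon$-subdifferential of a maximum $f$ of finitely many continuous affine functions $h_i$ [10, Chap. XI]:

$$\partial_\epsilon f(x)=\Big\{\sum_i\lambda_i\nabla h_i\ :\ \lambda\ge0,\ \sum_i\lambda_i=1,\ f(x)-\sum_i\lambda_ih_i(x)\le\epsilon\Big\}. \tag{7}$$

The usual construction keeps every convex combination of the returned subgradients large. That is not possible here, since a combination of norm $\eta$ can be found in $O(\eta^{-q})$ calls. We must instead ensure that every small combination has an appreciable error at the query points. The functional $U$ defined next is the error that we reserve for each combination.

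Fix $1<t\le2$, $q=t/(t-1)$ and $A\ge2\cdot6^t$, and put

$$\kappa=6^{-t}A,\qquad\gamma=8e^2(2e^2/A)^{q-1},\qquad\beta=e^{-q(\kappa-2)} .$$

Let $u_0,u_1,\dots$ be finitely many vectors in the unit ball of $\ell_t$. For a nonzero vector $\mu\ge0$ of weights, write $|\mu|=\sum_i\mu_i$ and $u(\mu)=\sum_i\mu_iu_i/|\mu|$. For real $k\ge0$ and weights $\lambda\ge0$ define

$$V_k(\mu)=|\mu|\big(1-\exp(A\|u(\mu)\|_t^t-k)\big),\qquad W_k(\lambda)=\max_{0\le\mu\le\lambda}V_k(\mu),\qquad U(\lambda)=\int_0^\infty e^{-qk}W_k(\lambda)\,dk,$$

with $V_k(0)=0$. These functions are continuous, and they are unchanged if a new vector is listed with weight zero.

The function $V_k$ is the perspective of a concave function, so it is positively homogeneous and superadditive. The same is therefore true of $W_k$, and $0\le W_k(\lambda)\le|\lambda|$. If $|\lambda|=1$, the choice $\mu=\lambda$ gives

$$\frac{\exp(-qA\|u(\lambda)\|_t^t)}{q(q+1)}\le U(\lambda)\le1. \tag{8}$$

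The next lemma says that adding one suitably chosen vector costs only a factor $1+\gamma$ of the reserve, apart from the small term $\beta$. We write $\mathbf 1_j$ for the unit weight on the index $j$.

**Lemma 2.** *Let $u_0,\dots,u_{j-1}$ lie in the unit ball of $\ell_t$ and be supported in the first $j-1$ coordinates. Let $\lambda^*$ be a probability vector on $\{0,\dots,j-1\}$, and put $w=1-\|u(\lambda^*)\|_t$. Let $u_j$ be obtained from $u(\lambda^*)$ by setting the $j$th coordinate equal to $w$. Then $\|u_j\|_t\le1$. Moreover, for each probability vector $\lambda=\nu+h\mathbf 1_j$, with $\nu$ supported in $\{0,\dots,j-1\}$,*

$$U(\lambda)\le(1+\gamma)\big[U(\nu+h\lambda^*)-hU(\lambda^*)\big]+\beta. \tag{9}$$

*Proof.* The first assertion is the triangle inequality. If $k\le\kappa$, $\mu\le\lambda^*$ and $V_k(\mu)>0$, then $\|u(\mu)\|_t\le1/6$, and so $\|u(\lambda^*)\|_t\le1-5|\mu|/6$. Hence

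$$W_k(\lambda^*)\le2w\qquad(0\le k\le\kappa). \tag{10}$$

Put $Y_k=W_k(\nu+h\lambda^*)-hW_k(\lambda^*)$, which is nonnegative by superadditivity. We claim that for $0\le k\le\kappa-2$,

$$W_k(\lambda)\le Y_k+\gamma e^{-2}\int_0^{k+2}e^{(q-1)(k-l)}\,Y_l\,dl. \tag{11}$$

We may assume that $W_k(\lambda)>0$. Let $\mu=\nu'+h'\mathbf 1_j$ attain $W_k(\lambda)$, where $\nu'\le\nu$ and $h'\le h$. Put

$$\mu'=\nu'+h'\lambda^*,\qquad\tau=h'w/|\mu|,\qquad\phi=A\|u(\mu')\|_t^t .$$

Then $|\mu'|=|\mu|$ and $A\|u(\mu)\|_t^t=\phi+A\tau^t\le k$. In particular, $\phi\le k$ and $\tau\le1/6$.

Since $\nu+h\lambda^*\ge\mu'+(h-h')\lambda^*$, superadditivity and (10) give

$$Y_l\ge V_l(\mu')-h'W_l(\lambda^*)\ge|\mu|\big(1-e^{\phi-l}-2\tau\big)\qquad(0\le l\le\kappa). \tag{12}$$

We use this twice. First take $l=k$, and write $b=Ae^{\phi-k}$. From $\exp(A\tau^t)\ge1+A\tau^t$ we obtain

$$W_k(\lambda)-Y_k\le|\mu|(2\tau-b\tau^t)\le2|\mu|(2/b)^{q-1}=2(2/A)^{q-1}|\mu|\,e^{(q-1)(k-\phi)}. \tag{13}$$

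The second inequality holds because $2\tau-b\tau^t$ is positive only when $\tau<(2/b)^{q-1}$.

Next take $l\in[\phi+1,\phi+2]$, an interval contained in $[0,k+2]$. There (12) gives $Y_l\ge|\mu|(1-1/e-1/3)\ge|\mu|/4$. Therefore

$$|\mu|\,e^{(q-1)(k-\phi)}\le4e^{2(q-1)}\int_0^{k+2}e^{(q-1)(k-l)}\,Y_l\,dl .$$

Substituting this into (13) proves (11).

Now multiply (11) by $e^{-qk}$ and integrate over $[0,\kappa-2]$. Since $\int_{l-2}^\infty e^{-k}dk=e^{2-l}$, exchanging the order of integration bounds the result by

$$(1+\gamma)\int_0^\infty e^{-ql}Y_l\,dl=(1+\gamma)\big[U(\nu+h\lambda^*)-hU(\lambda^*)\big].$$

The part of $U(\lambda)$ coming from $k>\kappa-2$ is at most $\beta$. This proves (9). □

We say that $X^*$ *contains $\ell_t$ locally*, with distortion $D$, if for each $p$ there is a linear map $T:\mathbb{R}^p\to X^*$ with $\|u\|_t/D\le\|Tu\|\le\|u\|_t$ for all $u$.

**Theorem 3.** *Suppose that $X^*$ contains $\ell_t$ locally with distortion $D$, where $1<t\le2$. There are positive constants $c,\eta_0,K_0$, depending only on $t$ and $D$, such that*

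$$N_X(\eta,K)\ge c\,(K/\eta)^q\qquad(0<\eta\le\eta_0,\ K\ge K_0).$$

*This remains true if $f$ is required to be a maximum of finitely many affine functions.*

*Proof.* Put $A=K/(4q(D\eta)^t)$ and $N=\lfloor K/(4\gamma)\rfloor$. Since $t(q-1)=q$, we have $K/(4\gamma)=c_1(K/\eta)^q$, where $c_1$ depends only on $t$ and $D$. Choose $\eta_0\le1/(48D)$. Then $q\kappa\ge K/(24D\eta)$. Consequently, for $K_0$ large enough we have $\kappa\ge2$, $N\ge1$, and

$$3N\beta\le e^{-K/(48D\eta)}\le e^{-K},\qquad e^{-K/2}>2q(q+1)e^{-K}. \tag{14}$$

We show that a method making $N-1$ calls fails. Let $x_1,\dots,x_N$ denote its queries followed by its output.

Take $T$ with $p=N(N+1)$, and divide the coordinates into $N$ blocks of length $N+1$. When $x_j$ is presented, choose a vector of $\ell_t$ norm 1, supported in the $j$th block, whose image $v_j^*$ under $T$ vanishes at $x_1,\dots,x_j$. This is possible because $j\le N$. For every $z\in\mathbb{R}^N$ we then have

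$$\|z\|_t/D\le\Big\|\sum_jz_jv_j^*\Big\|\le\|z\|_t. \tag{15}$$

We construct affine functions $\ell_j$ on $X$ and vectors $u_j$, starting from $\ell_0=0$ and $u_0=0$. Write $\ell_\lambda=\sum_i\lambda_i\ell_i$ and $\theta_j=\Delta(1+\gamma)^{-j}$, and define

$$F_j(x)=\max\{\ell_\lambda(x)+\theta_jU(\lambda)\ :\ \lambda\text{ a probability vector on }\{0,\dots,j\}\}.$$

Given $x_j$, let $\lambda^*$ attain $F_{j-1}(x_j)$. Define $w$ and $u_j$ as in Lemma 2, and put

$$\ell_j=\ell_{\lambda^*}+\theta_{j-1}U(\lambda^*)+w\,v_j^* .$$

By induction the slope of $\ell_j$ is $\sum_l(u_j)_lv_l^*$, which has norm at most 1 by (15).

Suppose that $v_j^*$ vanishes at $x$. Then $\ell_j(x)\le F_{j-1}(x)$, with equality when $x=x_j$. Moreover, for $\lambda=\nu+h\mathbf 1_j$ we have $\ell_\lambda(x)=\ell_{\nu+h\lambda^*}(x)+h\theta_{j-1}U(\lambda^*)$. Adding $\theta_j$ times (9) and maximizing over $\lambda$, we get

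$$F_j(x)\le F_{j-1}(x)+\Delta\beta. \tag{16}$$

Now define

$$f=\max_{0\le j\le N}\,(\ell_j-2j\Delta\beta).$$

For $j>i$, repeated use of (16) gives

$$\ell_j(x_i)\le F_{j-1}(x_i)\le\ell_i(x_i)+(j-i)\Delta\beta .$$

Thus the pieces of $f$ with $j>i$ are inactive near $x_i$, and the query $x_i$ can be answered from the pieces already constructed. Similarly $\ell_j(0)\le F_0(0)+j\Delta\beta\le\Delta+j\Delta\beta$, so $f(0)\le\Delta$. Since $f\ge0$, the function $f$ satisfies (1).

Suppose that $x_N$ is an $(\eta,\epsilon)$-solution. By (7) and (15) there is a probability vector $\lambda$ with $\|u(\lambda)\|_t\le D\eta$ and $f(x_N)-\ell_\lambda(x_N)\le\epsilon$. On the other hand, (16) yields

$$\ell_\lambda(x_N)+\theta_NU(\lambda)\le F_N(x_N)\le\ell_N(x_N)+\Delta\beta\le f(x_N)+3N\Delta\beta .$$

Our choices give $\theta_N\ge\Delta e^{-K/4}$ and $qA(D\eta)^t=K/4$. So (8) and (14) imply

$$\frac{\epsilon}{\Delta}\ge\frac{e^{-K/2}}{q(q+1)}-e^{-K}>e^{-K},$$

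contrary to the definition of $K$. Hence $N_X(\eta,K)\ge N\ge\frac12c_1(K/\eta)^q$. □

By Dvoretzky's theorem, every infinite-dimensional Banach space contains $\ell_2$ locally with distortion 2. Therefore *no infinite-dimensional Banach space admits a uniform linear rate, for small $\eta$, when a single norm is used.* Theorems 2 and 3 match whenever the same $t$ serves in both. This happens when $X^*$ is $L_r[0,1]$ or the Schatten class $S_r$, with $1<r<\infty$ and $t=\min\{r,2\}$. These spaces contain $\ell_r$ and are $t$-smooth [2].

We can now state the main theorem, which covers every pair of exponents.

**Theorem 4.** *Let $1\le r,s\le\infty$. There are positive constants $c,C,\eta_0,K_0$, depending only on $r$ and $s$, such that the following hold for $0<\eta\le\eta_0$ and $K\ge K_0$.*

*(a) If $r<s$, then with $m$ as in (3) and $1/s+1/s'=1$,*

$$c\,\eta^{-s'}\frac{K}{\log K}\le N_{r,s}(\eta,K)\le C\,m\,(K+m\log m).$$

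*(b) If $1<r=s<\infty$, then with $q=\max\{2,r/(r-1)\}$,*

$$c\,(K/\eta)^q\le N_{r,s}(\eta,K)\le C\,(K/\eta)^q .$$

*(c) If $r>s$, or if $r=s\in\{1,\infty\}$, then $N_{r,s}(\eta,K)=\infty$.*

*In particular, for fixed $\eta\le\eta_0$ we have $N_{r,s}(\eta,K)=O(K)$ if and only if $r<s$.*

*Proof.* (a) The upper bound follows from Theorem 1. For the lower bound we use nested cubes as in [14], with slopes that decrease slowly. Let $\eta\le1/16$ and $K\ge6$, and put

$$n=\lceil(8\eta)^{-s'}\rceil-1,\qquad H=\lfloor K/\log(40K)\rfloor,\qquad R_l=\tfrac12\Delta(20H)^{1-l}.$$

Then $\epsilon\le R_H/20$. On $\mathbb{R}^n$ define

$$f=\max\{0,f_1,\dots,f_H\},\qquad f_l(x)=\Big(1-\frac l{2H}\Big)\|x-z^l\|_\infty-2R_{l+1}.$$

Here $z^0=0$, and the center $z^l$ is chosen during the $l$th of $H$ rounds of $n$ queries each. At the $j$th query $x$ of that round, take a coordinate $i$, not yet used in the round, that maximizes $|x_i-z^{l-1}_i|$. Obtain $z^l_i$ by moving $z_i^{l-1}$ away from $x_i$ by the amount $R_l(1-j/(2n))$.

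The coordinates used later in the round give strictly smaller values of $|x_{i'}-z^l_{i'}|$. So $f_l$ is already determined near $x$, and $R:=\|x-z^l\|_\infty\ge R_l/2$. For $l'>l$ we have $\|z^{l'}-z^l\|_\infty\le2R_{l+1}$, and therefore

$$f_l(x)-f_{l'}(x)\ge R/(2H)-4R_{l+1}>0 .$$

Hence the queries can be answered consistently. We also have $f(0)\le\Delta$ and $f(z^H)=0$, and all subgradients of $f$ have $\ell_1$ norm at most 1. So (1) holds in the $\ell_r$ norm.

Since $R_{l+1}\le R/10$, each query $x$ satisfies $f(x)\ge3R/10\ge2\epsilon$ and $\|x-z^H\|_\infty\le6R/5$. For $d\in\partial_\epsilon f(x)$ it follows that

$$\langle d,x-z^H\rangle\ge f(x)-\epsilon\ge3R/20 .$$

Thus $\|d\|_1\ge1/8$, and $\|d\|_s\ge n^{-1/s'}/8>\eta$. At least $nH$ calls are therefore needed.

(b) Put $t=\min\{r,2\}$. The norm of $\ell_r$ is $t$-smooth, so (5) holds on $\mathbb{R}^n$ with $L$ independent of $n$, and Theorem 2 gives the upper bound. The proof of Theorem 3 uses only one map $T$, defined on $\mathbb{R}^{N(N+1)}$. For $n$ large enough there is such a map into $(\mathbb{R}^n,\|\cdot\|_r)$ with $D=2$. This is trivial if $r\le2$, and follows from Dvoretzky's theorem if $r>2$.

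(c) Fix any $N$. We claim that, for $n$ large, one can respond to each $x_j$ with a vector $v_j^*$ orthogonal to $x_1,\dots,x_j$, in such a way that $\|v_j^*\|_r=1$ and every convex combination of $v_1^*,\dots,v_N^*$ has $\ell_s$ norm at least 1.

For $r=s=1$, use disjoint blocks of length $N+1$ as before. For $r=s=\infty$, do the same after embedding $\ell_1^p$ isometrically in $\ell_\infty^{2^p}$. For $r>s$, use disjoint blocks of length $2b$, with $b\ge N$. In the $j$th block take an extreme point of the section of the cube $[-1,1]^{2b}$ orthogonal to $x_1,\dots,x_j$. It has at least $b$ coordinates equal to $\pm1$. After normalization in $\ell_r$, its $\ell_s$ norm is at least $b^{1/s}(2b)^{-1/r}$, which exceeds $N$ for large $b$. Since every convex combination gives weight at least $1/N$ to some block, the claim follows.

Now take

$$f(x)=\max\Big\{0,\ \max_{1\le j\le N}\big[\langle v_j^*,x\rangle+\Delta(1-j/(2N))\big]\Big\}.$$

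This function satisfies (1), its pieces with $j>i$ are inactive near $x_i$, and $f(x_N)\ge\Delta/2$. If $\epsilon\le\Delta/4$, then by (7) every element of $\partial_\epsilon f(x_N)$ gives weight at most $1/2$ to the zero piece. Its $\ell_s$ norm is thus at least $1/2$. As $N$ was arbitrary, no finite bound holds when $\eta<1/2$. □

All the functions used for the lower bounds in Theorem 4 are polyhedral and attain their minima. By [15] they satisfy the inverse growth condition of [16]. Assuming that condition, with no control of the neighborhood on which it holds, would therefore change none of the conclusions.

The bounds in part (a) do not match exactly. They differ by a factor $\log K$ in their dependence on $K$. The power of $\eta$ multiplying $K$ is the same on both sides when $r=1$, but we have not determined the best power when $1<r<s$.
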